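# The Price of an Anchor Vector in Low-Rank Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lee and Ge show that a small pre-training loss transfers to downstream classification when the model has an *anchor vector*, which reads off the log bulk partition function linearly. An unrestricted encoder can acquire one by adding a single coordinate. We determine the worst-case cost when the student is measured by its rank, the natural size of a linear recurrent encoder.

Suppose the ground truth has logit rank $d$, $n$ words and logit differences at most $R$, with $n$ and $R$ at most a small power of $d$. For a fixed vocabulary and a small fixed accuracy, the required rank is $d^{\Theta(R)}$ if the student must reproduce the ground truth. It is $d^{\Theta(\sqrt R)}$ if a small constant KL divergence is allowed. When $n$ exceeds a power of $\log R$ and $R\ge C\log n$, this saving disappears: both costs are $d^{R\sqrt n}$, up to polylogarithmic factors in the exponent.

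The lower bounds use a worst-case input distribution, and hold for every bulk of constant mass and every constant average anchor error. The upper bounds hold at every context for a fixed bulk of constant mass. In particular, the hypotheses of the transfer theorem can force rank $\exp(d^{\Omega(1)})$ even when all logits are $O(\log n)$.

## 1 Introduction

A softmax layer determines its logits only up to a common shift. Wu, Lee and Ge [2023] identify this as an obstacle to using pre-trained representations downstream. Their remedy is a vector $v_0$ whose inner product with the representation approximates the log partition function of a set of *bulk* words. They find such vectors in several language models. Under further assumptions on the task, their Theorem 3, which we call the *transfer theorem*, then gives

$$\epsilon_{\rm CLS}\le \frac{288\,\epsilon_{\rm KL}}{\mu\,p_b^2\,\Gamma^2}.\tag{1}$$

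Here $\epsilon_{\rm KL}$ is the excess pre-training loss, $\mu\le1$ measures distribution shift, and $p_b$ is a lower bound on the bulk probability. The normalized margin $\Gamma$ is below $6$, and the anchor error must be below $\Gamma/8$.

That work treats the encoder as a black box and leaves its inner structure for future study. For a black box the anchor is free: append the log bulk partition function to the representation, append a zero to every word vector, and let $v_0$ select the new coordinate. Extending (1) to a structured class of encoders therefore raises a new question:

> *How large must a **structured** student be to have both a **small pre-training loss** and an **anchor vector**?*

We answer it for the low-rank structure studied by Golowich, Liu and Shetty [2025], in which the logits after any prompt are linear in one representation of the preceding text.

### 1.1 Our contributions

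The table shows the worst-case rank of an anchored student for a ground truth of logit rank $d$. The precise parameter ranges appear in Theorems 1 and 2.

| | Same probabilities | Small constant KL divergence |
|---|---|---|
| Fixed vocabulary | $d^{\Theta(R)}$ | $d^{\Theta(\sqrt R)}$ |
| Large vocabulary | $d^{\tilde\Theta(R\sqrt n)}$ | $d^{\tilde\Theta(R\sqrt n)}$ |

Section 3 gives the lower bounds. In each example, a student of rank $d$ attains zero KL divergence, so the whole cost comes from the anchor. The student's logits may be unbounded, and the bulk may depend arbitrarily on the context.

Section 4 gives the matching constructions. The $\sqrt R$ construction exploits the fact that KL divergence barely constrains very small probabilities, which Wu et al. present as an obstacle to transfer. With a fixed vocabulary, misreporting those probabilities takes a square root off the exponent. With a large vocabulary, we prove that it saves at most polylogarithmic factors there.

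### 1.2 Related works

**Anchors and self-normalization:** An anchor for the full vocabulary amounts to a self-normalized model. Andreas et al. [2015] bound from above the likelihood lost by self-normalizing a log-linear model with fixed features. They also bound the normalizer's variance from below when the distribution must be represented exactly, and ask for distributions whose whole neighborhood is hard to self-normalize. Theorem 1 gives such distributions, against all models below a superpolynomial rank.

**Low logit rank:** Golowich et al. [2025] observe that matrices of mean-centered logits, indexed by histories and futures, have approximately low rank. They relate exact low rank to the linear recurrent networks of Foerster et al. [2017], and note that centering matters little in their experiments. Our bounds quantify how much it can matter in the worst case. Nielsen et al. [2026] study how closeness in logits, unlike closeness in KL divergence, controls representations. Neither work bounds the rank needed for an anchor.

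**Polynomial methods:** Our lower bounds use the pattern matrix method of Sherstov [2011]. We need a weighted, average-case version that permits unbounded errors, and obtain it using barycentric spanners [Awerbuch and Kleinberg, 2004]. The approximation of exponentials in degree $O(\sqrt R)$ follows Sachdeva and Vishnoi [2014]; see also Aggarwal and Alman [2022]. Our density argument is the classical one from Bernstein's weighted approximation problem. We also use the Gumbel-max representation of a log partition function, as in Hazan and Jaakkola [2012].

## 2 Problem setup

**Notations.** The vocabulary is $\Sigma=[n]$ with $n\ge2$, and contexts are strings $x\in\Sigma^*$. For $y:\Sigma^*\to\mathbb R^n$, define

$$\operatorname{rank}(y)=\dim\operatorname{span}\{x\mapsto y_j(xu):u\in\Sigma^*,\ j\in\Sigma\}.$$

**Ground-truth model.** The ground truth assigns a positive next-word distribution $p^*(\cdot|x)$ to every context. Its *logit rank* is the rank of its mean-centered log-probabilities. It has *range* $R$ if $|\log(p^*(j|x)/p^*(l|x))|\le R$ for all $x,j,l$.

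**Bulk.** A *bulk rule* chooses a nonempty set $B(x)\subseteq\Sigma$ for each context. It has *mass* $p_b$ if $p^*(B(x)|x)\ge p_b$ for all $x$. Two examples are a fixed set, and the *top-$k$ rule*, which deletes the $k$ most likely words under $p^*$.

**Student model.** A student has an encoder $h$, word vectors $v_j$ and a proposed anchor $v_0$. We describe it by its anchored logits $y_j(x)=\langle h(x),v_j-v_0\rangle$. Its predictions are $p(\cdot|x)=\operatorname{softmax}y(x)$. Its anchor error and its loss at $x$ are

$$\operatorname{err}(x)=\Big|\log\sum_{j\in B(x)}e^{y_j(x)}\Big|,\qquad \kappa(x)=D_{\rm KL}\big(p^*(\cdot|x)\,\|\,p(\cdot|x)\big).$$

The transfer theorem assumes a uniform bound on $\operatorname{err}$, and $\epsilon_{\rm KL}$ is the mean of $\kappa$ under the pre-training input distribution.

**Size of a student.** We measure a student by $\operatorname{rank}(y)$. This is a lower bound on size in three settings.

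1. *Linear recurrent encoders.* If $h(xa)=A_ah(x)$ for every word $a$, then $\operatorname{rank}(y)\le\dim h$. Conversely, a basis of the span above is such an encoder, with $v_0=0$.
2. *A representation shared across prompts.* Suppose one vector $h(x)$ serves every appended prompt $u$, with word vectors and an anchor that may depend on $u$. Again $\operatorname{rank}(y)\le\dim h$.
3. *Arbitrary encoders, including transformers.* Suppose $v_0=\sum_l\lambda_lv_l$ with $\sum_l\lambda_l=1$, as is automatic when the word vectors affinely span the representation space. Then each $y_j$ is a fixed combination of logit differences. So $\operatorname{rank}(y)$ is at most the logit rank of the student.

Our rank pools all context lengths. The lower bounds use a single history length and a single prompt length, so they also apply when rank is measured separately at each position.

## 3 Cases when low-rank students cannot have an anchor vector

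**Theorem 1.** *Fix $\epsilon_b\ge0$ and $p_b\in(0,1]$. There are $c,C>0$, depending only on these two numbers, with the following property. In each case below, there are a ground truth of logit rank at most $d$ and range $R$, and a distribution $\mathcal D$ on contexts. For every bulk rule of mass $p_b$ and every student with $\mathbb E_{\mathcal D}\operatorname{err}\le\epsilon_b$:*

*(a) For $n\ge2$ and $C\le R\le d^{1/4}$, if $p=p^*$, then $\operatorname{rank}(y)\ge d^{cR}$.*

*(b) For $n\ge2$ and $C\le R\le d^{1/4}$, if $\mathbb E_{\mathcal D}\kappa\le c$, then $\operatorname{rank}(y)\ge d^{c\sqrt R}$.*

*(c) For $R\ge C\log n$, $\sqrt n\ge C\log n\log R$ and $6nR^2\le d^{1/4}$, if $\mathbb E_{\mathcal D}\kappa\le c$, then*
$$\operatorname{rank}(y)\ge d^{\,cR\sqrt n/\log n}.$$

The proof is in Appendix A. Since the anchor error is averaged, the theorem also covers the mean squared error used in the experiments of Wu et al.

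**Consequence for the transfer theorem.** Take $\epsilon_b=1$ and pre-train on $\mathcal D$. A student below the rank in (b) or (c) either violates the anchor assumption or has $\epsilon_{\rm KL}>c$. In the second case, the right side of (1) exceeds $1$ for every task with $\Gamma\le16\sqrt c$.

For example, take $n=\lfloor d^{1/5}\rfloor$ and $R=C\log n$ with $d$ large. The transfer theorem then certifies nothing about these tasks for any student of rank below $\exp(d^{1/10})$.

**Remark 1.** The condition on the bulk is not vacuous. The full vocabulary always has mass $1$. One can also split every word of our examples into $2k$ equally likely copies, which leaves the proof unchanged. Deleting any $k$ words then leaves mass at least $1/2$. In (c), the quantity $n$ counts words before splitting.

## 4 Constructing anchor vectors

**Theorem 2.** *Let $p^*$ have logit rank at most $d$ and range $R\ge2$, and let $0<\epsilon<1/2$. In each case below, there is a student with $\operatorname{err}(x)\le\epsilon$ at every context and $\operatorname{rank}(y)\le(d+1)^q$.*

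*(a) For a fixed bulk or the top-$k$ rule, one can have $p=p^*$ and $q\le C(n,\epsilon)\,R$.*

*(b) If such a rule has mass $p_b$, one can have $\kappa(x)\le\epsilon$ at every context and $q\le C(n,\epsilon,p_b)\sqrt R$.*

*(c) For a fixed bulk, one can have $p=p^*$ and $q\le CR\sqrt n\log^3(nR/\epsilon)$, with an absolute constant $C$.*

The proof is in Appendix B. Each part matches the corresponding part of Theorem 1, the last up to polylogarithmic factors in the exponent. All three students can be implemented by linear recurrent encoders.

**Why a square root appears.** With two words and logit difference $s$, one log-probability is $-\log(1+e^s)$. Approximating it uniformly on $[-R,R]$ takes degree of order $R$. KL divergence tolerates an error proportional to $e^s$ for positive $s$, and with this allowance degree $O(\sqrt R)$ suffices.

**Why it disappears.** For $n$ words, the allowance is of order $e^{\max_l s_l}$. We show that it is worth only $O(\log n\log R)$ degrees on a box of side $O(\log n)$. On that box, the student must detect whether any of $n-1$ competing words is likely, which takes degree $\Omega(\sqrt n)$.

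## 5 Conclusions, limitations and future work

An anchor vector costs one coordinate for an unrestricted encoder. For low-rank students it can cost superpolynomial rank, and we have identified the exponent in two vocabulary regimes.

Our lower bounds concern the hypotheses of the transfer theorem. They do not exclude solving a task with another head and no anchor. The hard input distribution is chosen adversarially and is not the distribution generated by $p^*$. We also use exact rank, whereas trained transformers appear to have only approximately low rank.

It remains open to locate the transition between the two regimes precisely, to remove the logarithmic gap, and to extend Theorem 2(c) to the top-$k$ rule.

## A Proof of Theorem 1

We use three published facts.

- **Symmetrization** [Minsky and Papert, 1969]. The average of a polynomial over Boolean inputs of Hamming weight $k$ is a polynomial in $k$ of no larger degree.
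- **A jump at an endpoint** [Nisan and Szegedy, 1994]. If $|V(k)|\le2$ for $k=0,\dots,r$ and $|V(0)-V(1)|\ge1/3$, then $\deg V=\Omega(\sqrt r)$.
- **Majority** [Paturi, 1992]. Approximating majority on $r$ bits within $1/3$ requires degree $\Omega(r)$.

For $a\in\{0,1\}^{m\times K}$ and $b=(V,\omega)\in[K]^m\times\{0,1\}^m$, define $\xi(a,b)\in\{0,1\}^m$ by $\xi_i=a_{i,V_i}\oplus\omega_i$. The following two lemmas are proved in Appendix C.

**Lemma 1.** *Let $g,w:\{0,1\}^m\to\mathbb R$ satisfy $|g|\le G$ and $1\le w\le G$. Suppose no polynomial $P$ of degree less than $q$ satisfies $|P-g|\le w$ everywhere. Then there is a distribution $\mathcal D$ on pairs $(a,b)$ such that every real matrix $N$ with*
$$\mathbb E_{\mathcal D}\frac{|N(a,b)-g(\xi)|}{w(\xi)}\le\frac18$$
*has rank at least $K^{q/4}/(16G^{3/2})$.*

**Lemma 2.** *Let $f$ be a polynomial of degree at most $Q$ with $|f(t)|\le Me^{|t|}$ on $[-L,L]$, where $L\ge1$. For $\rho\ge1$ and complex $|t|\le\rho$,*
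$$|f(t)|\le M\exp\big(\rho(Q/L+2+\log L)\big).$$

Put $\sigma=\epsilon_b+\log(1/p_b)+2$ and $\Lambda=1000\sigma$. Implicit constants in this appendix may depend on $\sigma$.

### A.1 From rank to degree

Let $K$ be the power of two in $(d^{1/4}/2,d^{1/4}]$, and let $m\le d^{1/4}/3$. Encode $(a,b)$ as a string of length $T=mK+m(1+\log_2K)\le2mK$, with $a$ first. Word $1$ stands for bit $0$, and all other words stand for bit $1$. This defines $\xi(x)$ when $|x|=T$. Set $\xi(x)=0$ otherwise.

Given an affine map $\ell:\{0,1\}^m\to\mathbb R^n$, let $p^*(\cdot|x)=\operatorname{softmax}\ell(\xi(x))$. We have

$$\xi_i(x)=\sum_{v\in[K]}\mathbf 1[\,|x|=T,\ V_i=v,\ a_{i,v}\oplus\omega_i=1\,].$$

Each summand is computed by a deterministic automaton that stores the position and one bit, and has one rejecting sink. It therefore has rank at most $2T+3$. So the logit rank of $p^*$ is at most $mK(2T+3)+1\le8(mK)^2\le d$.

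Let $J$ be a set of words whose coordinates of $\ell$ coincide. Define

$$g(\xi)=-\log p^*(J|x),\qquad w=16\sigma+\theta e^g,$$

where $\theta=0$ in part (a) and $\theta=e^{-\Lambda}$ in parts (b) and (c). For a student $y$, put

$$N(a,b)=-\frac1{|J|}\sum_{j\in J}y_j(ab)-\log|J|.$$

This matrix has rank at most $\operatorname{rank}(y)+1$.

Fix a context and write $t_j=\log(p_j/p_j^*)$. Then $\kappa=\sum_jp_j^*(e^{t_j}-1-t_j)$, and $e^t-1-t\ge\max(0,|t|-1)$. Hence the average of $|t_j|$ over $J$ is at most $1+\kappa e^g$. The same inequality, after merging words into $B$ and its complement, gives

$$|\log p(B)|\le\log(1/p_b)+1+\kappa/p_b.$$

Since $|y_j-\log p_j+\log p(B)|=\operatorname{err}$, we obtain

$$|N-g|\le\operatorname{err}+(\sigma-\epsilon_b)+2\kappa e^g/p_b.$$

Take $c\le e^{-\Lambda}p_b/32$. The hypotheses of each part then imply $\mathbb E_{\mathcal D}[|N-g|/w]\le1/16+1/16$. Thus, if approximating $g$ within $w$ requires degree $q$, Lemma 1 supplies $\mathcal D$ with

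$$\operatorname{rank}(y)+1\ge K^{q/4}/(16G^{3/2}).\tag{2}$$

It remains to choose $\ell$ and bound $q$.

### A.2 Parts (a) and (b)

Let $m$ be the largest even integer at most $(R-1)/\Lambda$, and let $|J|=\lceil n/2\rceil$. Make $p^*$ uniform within $J$ and within $J^c$, with $p^*(J^c)/p^*(J)=e^{\zeta(\xi)}$ for an affine function $\zeta$. Then $g=\log(1+e^\zeta)$. For both choices below, the range is at most $R$ and we may take $G=R$.

For (a), let $\zeta=\Lambda(|\xi|-m/2)$. If $|P-g|\le w$, then $P/\Lambda$ is within $0.02$ of $\max(0,|\xi|-m/2)$. Symmetrize it to a polynomial $U$. For $0\le k<m$, the difference $U(k+1)-U(k)$ is within $0.04$ of $\mathbf 1[k\ge m/2]$. This approximates majority on $m-1$ bits, so $q=\Omega(R)$.

For (b), let $\zeta=\Lambda(1-|\xi|)$. Then $w\le17\sigma$, and $P/\Lambda$ is within $0.02$ of $\mathbf 1[\xi=0]$. Symmetrization and the endpoint bound give $q=\Omega(\sqrt R)$.

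In both cases $G\le d$, and $q$ and $d$ are large when $C$ is large. Therefore (2) gives $\operatorname{rank}(y)\ge d^{q/40}$.

### A.3 Part (c)

Use $n-1$ blocks of $m_0=\lceil R^2\rceil$ bits, so that $m\le2nR^2\le d^{1/4}/3$. Give word $1$ logit $0$, and let $J=\{1\}$. Give word $l\ge2$ the logit

$$s_l=R\big(|\xi^{(l)}|/m_0-1/2\big),$$

where $\xi^{(l)}$ is its block. The range is at most $R$. Writing $Z(s)=1+\sum_{l\ge2}e^{s_l}$, we have $g=\log Z(s)$. We may take $G=e^R$.

Suppose a multilinear polynomial $P$ of degree $Q$ satisfies $|P-g|\le w$. We bound $Q$ in three steps.

**Step 1: passing to real inputs.** For $t\in[-R/2,R/2]^{n-1}$, draw the bits independently, with a common bias in each block, so that $\mathbb Es_l=t_l$. Then $\bar P(t)=\mathbb EP(\xi)$ is a polynomial of degree at most $Q$.

Hoeffding's lemma gives $\mathbb Ee^{s_l}\le e^{t_l+1/8}$, so $\mathbb EZ(s)\le2Z(t)$. By convexity of $\log Z$ and concavity of $\log$, we have $\log Z(t)\le\mathbb Eg\le\log(2Z(t))$. Consequently

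$$|\bar P(t)-\log Z(t)|\le17\sigma+2\theta Z(t).\tag{3}$$

In particular, $|\bar P(t)|\le Me^{\|t\|_\infty}$ on this cube, where $M=18\sigma n$.

**Step 2: lowering the degree near the origin.** Put $\rho=\Lambda+\log n$, which is at most $R/2$ when $C$ is large. For $v\in[-1,1]^{n-1}$, apply Lemma 2 to $\tau\mapsto\bar P(\tau v)$. On the circle $|\tau|=e\rho$, its modulus is at most $Me^A$, where

$$A=e\rho\,(2Q/R+2+\log R).$$

By Cauchy's estimate, the homogeneous part of $\bar P$ of degree $j$ is at most $Me^{A-j}$ in absolute value on $[-\rho,\rho]^{n-1}$. Truncating at degree $q_0=\lceil A+\log M\rceil$ therefore changes $\bar P$ by at most $1$ on that box. Note that

$$q_0=O\big(\log n\,(Q/R+\log R)\big).\tag{4}$$

**Step 3: detecting one likely word.** Restrict the truncated polynomial to $t_l\in\{-\log n,\Lambda\}$. If $k$ coordinates equal $\Lambda$, then $1+ke^\Lambda\le Z\le2+ke^\Lambda$. Symmetrization and (3) give a polynomial $U$ of degree at most $q_0$ with

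$$|U(0)|\le19\sigma,\qquad |U(k)-\Lambda|\le19\sigma+3k\quad(1\le k\le n-1).$$

The polynomial $V(k)=(U(k)-U(0))/(\Lambda k)$ is then within $0.04$ of $1/k$ for $1\le k\le n-1$. Applying the endpoint bound to $V(k+1)$ gives $q_0=\Omega(\sqrt n)$.

For large $C$, the assumption $\sqrt n\ge C\log n\log R$ lets us absorb the $\log R$ term in (4). Hence we may take $q=\Omega(R\sqrt n/\log n)$, which is at least $R$. Since $G=e^R$ and $d$ is large, (2) again gives $\operatorname{rank}(y)\ge d^{q/40}$. ∎

## B Proof of Theorem 2

There is a map $h^*:\Sigma^*\to\mathbb R^d$ such that, for each $u$, all logit differences at $xu$ are linear in $h^*(x)$. Suppose each $y_j$ is a polynomial of degree at most $q$ in the current logit differences. Then every function $x\mapsto y_j(xu)$ is a polynomial of degree at most $q$ in $h^*(x)$, so

$$\operatorname{rank}(y)\le\binom{d+q}{q}\le(d+1)^q.$$

It therefore suffices to construct such polynomials.

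### B.1 Parts (a) and (c)

Put $s_j=\log(p_j^*/p_1^*)\in[-R,R]$ and $L(s)=\log\sum_{j\in B}e^{s_j}$. If a polynomial $P$ is within $\epsilon$ of $L$, then $y_j=s_j-P(s)$ has $p=p^*$ and anchor error at most $\epsilon$.

For a fixed bulk, $L$ is $1$-Lipschitz in $\ell_\infty$. For the top-$k$ rule, it is a minimum of such functions. The multivariate Jackson theorem approximates any such function on $[-R,R]^{n-1}$ within $\epsilon$ in degree $O_n(R/\epsilon)$. This proves (a).

For (c), let $F(u)=\exp(-e^u)$ and $H=R+\log n+\log(8/\epsilon)$. Define

$$I(s)=\int_{-H}^H\prod_{j\in B}F(s_j-t)\,dt=\int_{-H}^H\exp(-e^{L(s)-t})\,dt.$$

The integrand is the distribution function of $L(s)+X$, where $X$ is standard Gumbel. So $H-I(s)$ is the mean of $L(s)+X$ clipped to $[-H,H]$. We have $|L|\le R+\log n$ and $\Pr[|X|>u]\le2e^{-u}$, which gives

$$|L(s)-(H-\mathbb EX-I(s))|\le\epsilon/4.$$

Set $\delta=\epsilon/(16H)$. The entire function $F$ is bounded by $1$ on the strip $|\operatorname{Im}u|\le\pi/2$. Bernstein's theorem for analytic functions therefore approximates it within $\delta/n$ on $[-2H,2H]$ by a polynomial $\tilde F$ of degree $O(H\log(nH/\delta))$. After a slight affine rescaling, we may assume that $\tilde F$ takes values in $[0,1]$ there.

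By Buhrman et al. [1999], some multilinear polynomial $A$ of degree $O(\sqrt{n\log(1/\delta)})$ approximates AND on $|B|$ bits within $\delta$. By multilinearity, $A$ is within $\delta$ of the product of its arguments throughout $[0,1]^B$.

Replace the integrand in $I$ by $A((\tilde F(s_j-t))_{j\in B})$. The integral becomes a polynomial in $s$ and changes by at most $4H\delta=\epsilon/4$. Its degree is $O(R\sqrt n\log^3(nR/\epsilon))$, which proves (c).

### B.2 Part (b)

For $u\in[0,\infty)^r$, write $W(u)=\max(1,u_1,\dots,u_r)$. The next lemma is proved in Appendix C.

**Lemma 3.** *Let $\phi$ be continuous on $[0,\infty)^r$, with $\phi/\sqrt W\to0$ as $W\to\infty$. For every $\tau>0$ there is a constant $C$ with the following property. For every $R\ge1$, some polynomial $P$ of degree at most $C\sqrt R$ satisfies*
$$|P(s)-\phi(e^s)|\le\tau\sqrt{W(e^s)}\qquad\text{on }[-R,R]^r,$$
*where $e^s$ is taken coordinatewise.*

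For both bulk rules, the bulk mass is a continuous function $\beta$ on the closed probability simplex. Fix a word $j$. Parametrize distributions $\pi$ with $\pi_j>0$ by the ratios $u_l=\pi_l/\pi_j=e^{s_l}$, for $l\ne j$. Define

$$F_j(u)=\log\frac{\max(p_b,\beta(\pi))}{p_b\,\pi_j}.$$

This function is continuous and satisfies $\log W\le F_j\le\log(nW/p_b)$.

Put $\delta=\epsilon p_b/(4n)$. We construct a polynomial $N_j$ of degree $O(\sqrt R)$ such that, on $[-R,R]^{n-1}$,

$$N_j\le F_j+\delta W,\qquad |e^{-N_j}-e^{-F_j}|\le\delta.\tag{5}$$

Let $T_q$ be the Chebyshev polynomial of degree $q=\lceil\sqrt R\rceil$, and put $E(s)=T_q(1+s/R)^2$. For $-R\le s\le0$ we have $E\le1$. For $s\ge0$, the bounds $1+q^2x\le T_q(1+x)\le e^{q\sqrt{2x}}$ give

$$(1+s)^2\le E(s)\le e^{4\sqrt{2s}}\le e^{s+8}.$$

Set $\gamma=\delta/(2ne^8)$, and choose $L_0>0$ with $\gamma L_0^2\ge\log(1/\delta)$. Apply Lemma 3 to $\sqrt{F_j}$. Since $F_j\le nW/p_b$, a sufficiently small $\tau$, independent of $R$, gives a polynomial $P$ with

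$$|P^2-F_j|\le\delta e^{-L_0}W/2.$$

Define $N_j=P^2+\gamma\sum_{l\ne j}E(s_l)$. The sum contributes at most $\delta W/2$, so the first inequality in (5) holds. It implies $e^{-N_j}\ge e^{-F_j}(1-\delta W)\ge e^{-F_j}-\delta$.

For the remaining direction there are two cases.

- If $W\ge e^{L_0}$, then $N_j\ge\gamma L_0^2$, so $e^{-N_j}\le\delta$.
- Otherwise $N_j\ge F_j-\delta/2$, so $e^{-N_j}\le e^{-F_j}+\delta$.

This proves (5).

Now evaluate at $\pi=p^*(\cdot|x)$, and write $W_j$ for the value of $W$ associated with word $j$. Set

$$y_j=-N_j-\log p_b,\qquad y_j^*=-F_j-\log p_b=\log\frac{p_j^*}{p^*(B)}.$$

By (5), $|e^{y_j}-e^{y_j^*}|\le\delta/p_b$. Hence $\sum_{j\in B}e^{y_j}$ is within $\epsilon/4$ of $1$, and $\operatorname{err}\le\epsilon$. Finally, $p_j^*W_j\le1$ and $\sum_je^{y_j^*}\ge1$, so

$$\kappa=\sum_jp_j^*(N_j-F_j)+\log\frac{\sum_je^{y_j}}{\sum_je^{y_j^*}}\le n\delta+\frac{n\delta}{p_b}\le\epsilon.\qquad∎$$

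## C Proofs of auxiliary lemmas

**Proof of Lemma 1.** By duality, there is a function $\psi$ orthogonal to all polynomials of degree less than $q$, with $\sum_\xi|\psi|w=1$ and $\sum_\xi\psi g\ge1$.

Let $\mathcal U$ be the uniform distribution on pairs. Let $\nu$ have density $2^m|\psi(\xi)|w(\xi)$ with respect to $\mathcal U$. Both marginals of $\nu$ are uniform. Put $\mathcal D=(\mathcal U+\nu)/2$, and for a matrix $F$ define

$$\Psi(F)=\mathbb E_{\mathcal U}[2^m\psi(\xi)F]=\mathbb E_\nu[\operatorname{sgn}\psi(\xi)\,F/w(\xi)].$$

We first bound $\Psi$ on products. Write $2^m\psi=\sum_Sc_S\chi_S$ in the Fourier basis. Then $|c_S|\le1$, and $c_S=0$ for $|S|<q$. For functions $\alpha(a)$ and $\beta(b)=\beta_V(\omega)$,

$$\Psi(\alpha\beta)=\mathbb E_V\sum_{|S|\ge q}c_S\,\hat\alpha\big(\{(i,V_i):i\in S\}\big)\,\hat\beta_V(S).$$

A given set of at least $q$ coordinates appears as the argument of $\hat\alpha$ with probability at most $K^{-q}$. Cauchy–Schwarz and Parseval give

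$$|\Psi(\alpha\beta)|\le K^{-q/2}\|\alpha\|_\infty\|\beta\|_\infty.\tag{6}$$

Let $N$ have rank $D$ and satisfy the hypothesis. Then $\mathbb E_\nu[|N-g|/w]\le1/4$ and $\mathbb E_{\mathcal U}|N|\le2G$. Put $\eta=1/(8G)$.

Call a row *good* if its mean absolute value is at most $2G/\eta$. At most an $\eta$ fraction of rows are not good. Among the good rows, choose a basis $\beta_1,\dots,\beta_{D'}$ of their span with maximal volume, where $D'\le D$. By Cramer's rule, every good row equals $\sum_i\alpha_i(a)\beta_i$ with $|\alpha_i(a)|\le1$.

Call a column *good* if $\sum_i|\beta_i(b)|\le2GD/\eta^2$. By Markov's inequality, at most an $\eta$ fraction of columns are not good.

Let $\mathbf 1_{\rm good}$ indicate pairs whose row and column are both good. Since $\nu$ has uniform marginals,

$$\Psi(N\mathbf 1_{\rm good})\ge1-2\eta G-\tfrac14=\tfrac12.$$

On the other hand, (6) bounds the same quantity by $K^{-q/2}\cdot2GD^2/\eta^2=128G^3D^2K^{-q/2}$. Rearranging proves the lemma. ∎

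**Proof of Lemma 2.** We may assume $f\ne0$. Let $\mathcal G$ be the Green function of the complement of $[-L,L]$, with pole at infinity. Explicitly, $\mathcal G(t)=\log|z|$, where $t/L=(z+z^{-1})/2$ and $|z|\ge1$. In particular, $\mathcal G(t)\le\sinh\mathcal G(t)\le|t|/L$.

The function $u=\log|f/M|-Q\mathcal G$ is subharmonic off the segment and bounded above near infinity. On the segment, it is at most $|t|$. The maximum principle gives $u\le L$ everywhere, so $u(x)\le\min(|x|,L)$ on the real line.

In each half-plane, $u$ is therefore bounded by the Poisson integral of $\min(|x|,L)$. Let $X$ be standard Cauchy. For $|x+iy|\le\rho$,

$$u(x+iy)\le\mathbb E\min(|x+yX|,L)\le\rho+\rho\,\mathbb E\min(|X|,L)\le\rho(2+\log L).$$

Adding $Q\mathcal G\le Q\rho/L$ finishes the proof. ∎

**Proof of Lemma 3.** Consider the Banach space of functions $\phi$ in the statement, with norm $\sup|\phi|/\sqrt W$. Those satisfying the conclusion for every $\tau$ form a closed linear subspace. We show that it contains the monomials $u^\lambda$ for $\lambda\in[0,1/(6r)]^r$, and that these have dense span.

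*Monomials.* First take one variable and $0<\lambda\le1$. Let $S$ be the difference of two independent Poisson variables of mean $\lambda R/2$. Then $\mathbb ES^2=\lambda R$. Substituting $x=\cos\vartheta$ or $x=\cosh\vartheta$ shows that

$$\mathbb E\,T_{|S|}(x)=e^{\lambda R(x-1)}\qquad(x\ge-1).$$

For $0<\tau'<1$, put $q=\lceil\sqrt R/\tau'\rceil$, so that $\Pr[|S|>q]\le\tau'^2$. Define the polynomial

$$P_\lambda(s)=\mathbb E\big[T_{|S|}(1+s/R)\,\mathbf 1[|S|\le q]\big].$$

On $[-R,0]$, it differs from $e^{\lambda s}$ by at most $\tau'^2$. For $s\in[0,R]$ and $x=1+s/R$, we have $T_k(x)^2\le T_k(2x^2-1)$. Hence

$$\mathbb E\,T_{|S|}(x)^2\le e^{2\lambda R(x^2-1)}\le e^{6\lambda s}.$$

By Cauchy–Schwarz, $|P_\lambda(s)-e^{\lambda s}|\le\tau'\max(1,e^{3\lambda s})$ throughout $[-R,R]$. Take $P_0=1$. The product $\prod_lP_{\lambda_l}(s_l)$ then approximates $u^\lambda$ within $((1+\tau')^r-1)\sqrt W$, as required.

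*Density.* Suppose the span is not dense. By Hahn–Banach, some nonzero signed measure $\nu$ with $\int\sqrt W\,d|\nu|<\infty$ annihilates all these monomials.

Partition $[0,\infty)^r$ into the sets $O_I=\{u:u_l>0\text{ exactly for }l\in I\}$. Choose an inclusion-maximal $I$ such that $\nu$ is nonzero on $O_I$. If $\lambda$ is positive exactly on $I$, only $O_I$ contributes to the integral, so $\int_{O_I}u^\lambda d\nu=0$.

For $I=\emptyset$, this is already a contradiction. Otherwise, the integral is holomorphic in $(\lambda_l)_{l\in I}$ on the tube $0<\operatorname{Re}\lambda_l<1/(6r)$. It vanishes at all real points of the tube, so it vanishes identically. With the real part fixed, it is the Fourier transform of the finite measure $u^{\operatorname{Re}\lambda}\nu$ in the coordinates $\log u_l$. Thus $\nu=0$ on $O_I$, a contradiction. ∎
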